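\documentclass[letterpaper,journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\As}{\mathscr{A}}
\newcommand{\Bs}{\mathscr{B}}
\newcommand{\Is}{\mathscr{I}}
\newcommand{\Ns}{\mathscr{N}}
\newcommand{\Bf}{\mathfrak{B}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\alg}{\operatorname{alg}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Exact reduction of discrete-time conditional quantum dynamics: a short proof by trace duality}
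\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Using only trace duality and the spectral theorem for matrices, we reprove a theorem of Grigoletto and Ticozzi: a finite-dimensional, discrete-time quantum filter can be reduced to the algebra generated by the Heisenberg evolutions of its observables of interest, identity included, without altering outcome probabilities or conditional outputs. Exactness follows from one cancellation rule, and complete positivity from one statement about the dual of a representation. The proof needs neither the reduction theory of switching systems nor the Wedderburn decomposition. It applies to every faithful representation of the algebra, and is illustrated on a measured spin chain.
\end{abstract}

\section{Introduction}
A quantum filter updates a density operator after each measurement, although its user often needs only a few expectation values. Discarding the remaining variables saves computation, but a linear reduction may return a model that is no longer a quantum system. For finite-dimensional systems in discrete time, Grigoletto and Ticozzi \cite[Proposition 3]{GT24} showed that reduction to a suitable operator algebra is exact and again yields a quantum instrument. In this note we give a short, self-contained proof of their theorem.

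The original proof draws on two bodies of theory. Exactness is obtained from the invariance of the non-observable subspace, following \cite{IAK92}, and from a reduction theorem for switching linear systems \cite[Theorem 4]{GT23}. The completely positive (CP) and trace-preserving (TP) maps that perform the reduction are built from the Wedderburn decomposition of the algebra, as in \cite{GT25}. Later work carries the method to continuous time \cite{GPT25,GVT25}. The shortest related argument we know, \cite[Proposition 2]{GVT25}, works in the Heisenberg picture and does without the switching theorem. It still uses an invariant subspace, an auxiliary projector onto it, and the Wedderburn decomposition.

Our approach replaces these tools with two observations. First, the projections that occur in the reduced evolution can be erased one at a time, starting from the output. Second, the reduction and injection maps are the trace duals of a $*$-isomorphism and of its inverse, so a single positivity argument serves for both. The ingredients are known, and our contribution is the proof assembled from them. The positivity argument is the classical one for trace-preserving conditional expectations \cite{Umegaki}. The closest precedent for our point of view is the work of Bluhm, Rauber and Wolf on compression without dynamics \cite{BRW}. Condition \eqref{eq:keep} below is the constraint in their Definition 4.1, and their Proposition 6.4 extends the block isomorphism of an algebra, and its inverse, to unital CP maps.

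Section \ref{sec:model} states the problem, and Section \ref{sec:obs} gives the cancellation rule. The proof is completed in Sections \ref{sec:dual} and \ref{sec:main}. The rest of Section \ref{sec:quantum} contains two complements, on the block form of the reduced model and on reducing measurement and evolution separately. Section \ref{sec:app} works out an example.

\section{Model and problem definition}
\label{sec:model}
All Hilbert spaces are complex and finite-dimensional. The space $\Bf(\Hc)$ of operators on $\Hc$ carries the inner product $\tr[X^\dag Y]$, which is used for orthogonality and for adjoints of superoperators. A \emph{$*$-algebra} is a subspace of $\Bf(\Hc)$ closed under products and adjoints. It is \emph{unital} if it contains the identity $\one$.

\begin{definition}
A \emph{conditional evolution} (CE) on a unital $*$-algebra $\Bs$ is a pair $(\{\Mc_k\},\Cc)$, where:
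\begin{enumerate}
\item the maps $\Mc_k:\Bs\to\Bs$, indexed by the measurement outcomes, are CP and $\sum_k\Mc_k$ is TP;
\item $\Cc(X)=(\tr[O_jX])_j$ for a family of Hermitian operators $O_j\in\Bs$ that includes $\one$.
\end{enumerate}
\end{definition}

For a word of outcomes $w=k_0\dots k_t$ we write $\Mc_w=\Mc_{k_t}\cdots\Mc_{k_0}$. The empty word is allowed and gives the identity map. From an initial state $\rho$, the word $w$ occurs with probability $\tr[\Mc_w(\rho)]$, which is one of the entries of $\Cc\Mc_w(\rho)$. When it is nonzero, dividing the other entries by it gives the expectations of the $O_j$ conditioned on $w$. The task set in \cite{GT24} is thus the following.

\begin{problem}
\label{prob}
Given a CE $(\{\Mc_k\},\Cc)$ on $\Bf(\Hc)$, find a CE $(\{\check\Mc_k\},\check\Cc)$ on an algebra $\check\As$, smaller if possible, and a linear map $\Rc:\Bf(\Hc)\to\check\As$ taking states to states, such that
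\begin{equation}
\check\Cc\,\check\Mc_w\,\Rc=\Cc\,\Mc_w\quad\text{for every word }w.
\label{eq:goal}
\end{equation}
\end{problem}

\section{Observability and cancellation}
\label{sec:obs}
The \emph{non-observable subspace} is $\Ns=\bigcap_w\ker(\Cc\Mc_w)$. The operators $\Mc_w^\dag(O_j)$ are Hermitian, and the $j$-th entry of $\Cc\Mc_w(X)$ is $\tr[\Mc_w^\dag(O_j)X]$. Hence
\[
\Ns^\perp=\Span\{\Mc_w^\dag(O_j):\ \text{all }w,\,j\}.
\]

\begin{definition}
The \emph{output algebra} $\alg(\Ns^\perp)$ is the $*$-algebra generated by $\Ns^\perp$.
\end{definition}

Since $\one\in\Ns^\perp$, every $*$-algebra containing $\Ns^\perp$ is unital. The only fact we need about the dynamics is the next one.

\begin{proposition}
\label{prop:erase}
Let $\Pc$ be a linear map on $\Bf(\Hc)$ such that
\begin{equation}
\tr[O\,\Pc(X)]=\tr[OX]
\label{eq:keep}
\end{equation}
for all $O\in\Ns^\perp$ and $X\in\Bf(\Hc)$. Then $\Cc\Pc=\Cc$ and, for every word $w=k_0\dots k_t$,
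\begin{equation}
\Cc\,\Pc\Mc_{k_t}\Pc\cdots\Pc\Mc_{k_0}\Pc=\Cc\Mc_w.
\label{eq:erase}
\end{equation}
\end{proposition}
\begin{proof}
Taking $O=\Mc_u^\dag(O_j)$ in \eqref{eq:keep} gives $\Cc\Mc_u\Pc=\Cc\Mc_u$ for every word $u$, including the empty one. In \eqref{eq:erase}, what stands to the left of the leftmost $\Pc$ has the form $\Cc\Mc_u$, so that $\Pc$ can be erased. Repeat until none is left.
\end{proof}

\section{Quantum model reduction}
\label{sec:quantum}
\subsection{Representations and their duals}
\label{sec:dual}
A \emph{representation} of a unital $*$-algebra $\As\subseteq\Bf(\Hc)$ is a linear map $\pi:\As\to\Bf(\check\Hc)$ that preserves products, adjoints and the identity. It is \emph{faithful} if it is injective. We denote by $\pi_*:\Bf(\check\Hc)\to\As$ the adjoint of $\pi$ as a map between inner product spaces. Since $\pi(A^\dag)=\pi(A)^\dag$, the operator $\pi_*(Y)$ is the \emph{unique} element of $\As$ that satisfies
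\begin{equation}
\tr[A\,\pi_*(Y)]=\tr[\pi(A)\,Y]\quad\text{for all }A\in\As.
\label{eq:dual}
\end{equation}

\begin{proposition}
\label{prop:dual}
For every representation $\pi$, the map $\pi_*$ is CPTP.
\end{proposition}
\begin{proof}
Setting $A=\one$ in \eqref{eq:dual} shows that $\pi_*$ is TP.

Let $Y\geq0$ and $Z=\pi_*(Y)$. Taking the complex conjugate of \eqref{eq:dual} and replacing $A$ by $A^\dag$ shows that $Z^\dag$ satisfies the same equations as $Z$, so $Z=Z^\dag$. Let $\lambda$ be an eigenvalue of $Z$, with spectral projection $P$. Being a polynomial in $Z$, $P$ belongs to $\As$, and $\pi(P)$ is an orthogonal projection. Therefore
\[
\lambda\tr[P]=\tr[PZ]=\tr[\pi(P)Y]\geq0,
\]
and $\pi_*$ is positive.

Finally, for every $m$, $\pi\otimes\id$ is a representation of $\As\otimes\Cb^{m\times m}$. Checking \eqref{eq:dual} on product operators shows that its dual is $\pi_*\otimes\id$, which is thus positive as well.
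\end{proof}

\subsection{Quantum reduction}
\label{sec:main}
Fix a unital $*$-algebra $\As\subseteq\Bf(\Hc)$ and a faithful representation $\pi$, and let $\check\As=\pi(\As)$. The inverse $\pi^{-1}$ is a representation of $\check\As$ on $\Hc$. We define the \emph{injection} $\Jc:\check\As\to\As$ and the \emph{reduction} $\Rc:\Bf(\Hc)\to\check\As$ by
\[
\Jc=\pi_*|_{\check\As},\qquad \Rc=(\pi^{-1})_*.
\]
They are the unique maps between these spaces such that
\begin{align}
\tr[A\,\Jc(Y)]&=\tr[\pi(A)\,Y],\label{eq:J}\\
\tr[\pi(A)\,\Rc(X)]&=\tr[AX]\label{eq:R}
\end{align}
for all $A\in\As$, $Y\in\check\As$ and $X\in\Bf(\Hc)$.

\begin{theorem}
\label{thm}
Consider a CE $(\{\Mc_k\},\Cc)$ on $\Bf(\Hc)$. Let $\As$ be its output algebra, or any $*$-algebra containing $\Ns^\perp$, and let $\pi$ be any faithful representation of $\As$. Then:
\begin{enumerate}
\item $\Rc$ and $\Jc$ are CPTP, $\Jc\Rc$ is the orthogonal projector onto $\As$, and $\Rc\Jc$ is the identity on $\check\As$;
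\item the maps $\check\Mc_k=\Rc\Mc_k\Jc$ and $\check\Cc=\Cc\Jc$ form a CE on $\check\As=\operatorname{Im}\Rc$ that satisfies \eqref{eq:goal}.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Both maps are CPTP by Proposition \ref{prop:dual}. Combining \eqref{eq:J} and \eqref{eq:R} gives
\begin{equation}
\tr[A\,\Jc\Rc(X)]=\tr[AX]\quad\text{for all }A\in\As.
\label{eq:JR}
\end{equation}
As $\Jc\Rc(X)$ lies in $\As$, it is the orthogonal projection of $X$ onto $\As$. Combining the equations in the other order gives $\tr[\pi(A)\Rc\Jc(Y)]=\tr[\pi(A)Y]$ for all $A\in\As$, so $\Rc\Jc(Y)=Y$ for $Y\in\check\As$. In particular, $\operatorname{Im}\Rc=\check\As$.

2) Each $\check\Mc_k$ is a composition of CP maps, and $\sum_k\check\Mc_k=\Rc(\sum_k\Mc_k)\Jc$ is a composition of TP maps. By \eqref{eq:J}, $\check\Cc$ is the output map of the observables $\pi(O_j)$, which include $\one$. We thus have a CE. By \eqref{eq:JR}, the map $\Pc=\Jc\Rc$ satisfies \eqref{eq:keep}, and Proposition \ref{prop:erase} yields
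\[
\check\Cc\check\Mc_w\Rc=\Cc\,\Pc\Mc_{k_t}\Pc\cdots\Pc\Mc_{k_0}\Pc=\Cc\Mc_w.\qedhere
\]
\end{proof}

Since $\dim\check\As=\dim\As$, the reduced model is strictly smaller precisely when $\As\neq\Bf(\Hc)$.

\begin{remark}
\label{rem:same}
Theorem \ref{thm} contains \cite[Proposition 3]{GT24}, with the very same maps. That statement is written in Wedderburn coordinates. The elements of the output algebra are given as $A=\sum_\ell W_\ell^\dag(A_\ell\otimes\one)W_\ell$, with arbitrary $A_\ell\in\Bf(\Hc_{S,\ell})$ and isometries $W_\ell^\dag:\Hc_{S,\ell}\otimes\Hc_{F,\ell}\to\Hc$ whose ranges decompose $\Hc$ orthogonally. The maps used there are
\begin{align*}
\Rc(X)&=\textstyle\bigoplus_\ell\tr_{\Hc_{F,\ell}}(W_\ell XW_\ell^\dag),\\
\Jc\big(\textstyle\bigoplus_\ell Y_\ell\big)&=\textstyle\sum_\ell W_\ell^\dag(Y_\ell\otimes\one)W_\ell/\dim\Hc_{F,\ell}.
\end{align*}
Take $\pi(A)=\bigoplus_\ell A_\ell$. For these maps, both sides of \eqref{eq:J} equal $\sum_\ell\tr[A_\ell Y_\ell]$, and both sides of \eqref{eq:R} equal $\sum_\ell\tr[(A_\ell\otimes\one)W_\ell XW_\ell^\dag]$. By uniqueness they coincide with ours. The decomposition enters only in this translation of notation.
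\end{remark}

\subsection{Block form of the reduced model}
The proof of the theorem is complete. For the reader who does not wish to assume any structure theory, we show that $\pi$ can always be chosen so that $\check\As$ is a direct sum of full matrix algebras with no repeated blocks, as in \cite{GT24}. The standard minimal-projection argument (cf.\ \cite[Section I.11]{Takesaki}) suffices, and no tensor factorization of $\Hc$ has to be built.

\begin{proposition}
\label{prop:block}
Every unital $*$-algebra $\As\subseteq\Bf(\Hc)$ has mutually orthogonal invariant subspaces $\Hc_\ell\subseteq\Hc$ such that restriction to $\check\Hc=\bigoplus_\ell\Hc_\ell$ is a faithful representation with image $\bigoplus_\ell\Bf(\Hc_\ell)$.
\end{proposition}
\begin{proof}
We add one subspace at a time, starting from $\check\Hc=\{0\}$ and maintaining $\As|_{\check\Hc}=\bigoplus_\ell\Bf(\Hc_\ell)$. Since $\As$ is closed under adjoints, $\check\Hc^\perp$ is invariant too, and restriction to $\check\Hc$ is a representation. Its kernel $\Is$ is a two-sided ideal closed under adjoints. If $\Is=\{0\}$ we are done.

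Otherwise $\Is$ contains a nonzero Hermitian operator. For any Hermitian $Z\in\Is$, the spectral projection $Q$ of an eigenvalue $\lambda\neq0$ lies in $\Is$, because $Q=ZQ/\lambda$. We may thus choose a nonzero orthogonal projection $P\in\Is$ of least rank, and a unit vector $v=Pv$. If $A\in\As$ is Hermitian, a spectral projection of $PAP$ for a nonzero eigenvalue lies in $\Is$ and has range inside that of $P$, so it equals $P$. Hence $PAP$ is a multiple of $P$ and, by linearity,
\[
PAP=\langle v,Av\rangle P\quad\text{for all }A\in\As.
\]
As $P$ vanishes on $\check\Hc$, the vector $v$ and the invariant subspace $\Hc'=\As v$ lie in $\check\Hc^\perp$. For $A,B,D\in\As$,
\[
(APB^\dag)Dv=A(PB^\dag DP)v=\langle Bv,Dv\rangle\,Av.
\]
So $APB^\dag$ acts as $|Av\rangle\langle Bv|$ on $\Hc'$, and as zero on $\check\Hc$. These operators span $\Bf(\Hc')$, whence $\As|_{\check\Hc\oplus\Hc'}=\As|_{\check\Hc}\oplus\Bf(\Hc')$. Add $\Hc'$ to the list. The dimension of $\check\Hc$ grows, so the process ends.
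\end{proof}

The summands $\Bf(\Hc_\ell)$ correspond to the minimal nonzero two-sided ideals of $\As$. Their sizes are therefore the same as those in Remark \ref{rem:same}.

\subsection{Separate reduction of measurement and evolution}
The cancellation rule also gives the companion result \cite[Proposition 4]{GT24}. Suppose that $\Mc_k=\Ec\Kc_k$, where $\Ec$ is CPTP, the $\Kc_k$ are CP, and $\sum_k\Kc_k$ is TP.

\begin{proposition}
\label{prop:sep}
In the setting of Theorem \ref{thm}, assume that either (a) $\Ec^\dag(\Ns^\perp)\subseteq\As$, or (b) $\Kc_k(\As)\subseteq\As$ for all $k$. Then the maps $(\Rc\Ec\Jc)(\Rc\Kc_k\Jc)$, with output map $\Cc\Jc$, form a CE that satisfies \eqref{eq:goal}.
\end{proposition}
\begin{proof}
They form a CE by composition, as before. With $\Pc=\Jc\Rc$, the left side of \eqref{eq:goal} is now
\[
\Cc\Pc\,(\Ec\Pc\Kc_{k_t}\Pc)\cdots(\Ec\Pc\Kc_{k_0}\Pc).
\]
Under (a), equation \eqref{eq:JR} gives both $\Cc\Mc_u\Pc=\Cc\Mc_u$ and $\Cc\Mc_u\Ec\Pc=\Cc\Mc_u\Ec$ for every word $u$, so all the $\Pc$ can be erased from left to right. Under (b), $\Pc\Kc_k\Pc=\Kc_k\Pc$, and the expression becomes the left side of \eqref{eq:erase}.
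\end{proof}

Four alternative hypotheses are considered in \cite{GT24}, one of which is (b). Two others, that $\Ec$ is a linear combination of the $\Mc_k$ and that $\Ec(\Ns)\subseteq\Ns$, each give $\Ec^\dag(\Ns^\perp)\subseteq\Ns^\perp$. The last is $\Ec^\dag(\As)\subseteq\As$. These three are thus special cases of (a).

\section{Application: a measured Ising chain}
\label{sec:app}
The freedom in the choice of $\pi$ lets us reduce the spin chain of \cite[Section V-B]{GT24} without computing a block-diagonalizing unitary. Take $N\geq4$ qubits, and let $\sigma_q^{(i)}$ denote a Pauli matrix acting on the $i$-th one. The observables of interest are those of the first qubit, and $\Mc_k(X)=e^{-iH}L_kXL_k^\dag e^{iH}$, where
\begin{gather*}
H=\delta\textstyle\sum_{r=1}^{N-1}\sigma_x^{(r)}\sigma_x^{(r+1)},\\
L_0=\sqrt p\,\one,\qquad L_\pm=\sqrt{1-p}\,(\one\pm\sigma_z^{(N)})/2,
\end{gather*}
with $\delta\in\mathbb{R}$ and $p\in[0,1]$. Let $\As$ be generated by
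\[
\sigma_x^{(1)},\quad\sigma_z^{(1)},\quad\sigma_x^{(2)},\quad\sigma_x^{(N-1)}\sigma_x^{(N)},\quad\sigma_z^{(N)}.
\]
It contains the observables of interest, the $L_k$, and $H_0=\delta(\sigma_x^{(1)}\sigma_x^{(2)}+\sigma_x^{(N-1)}\sigma_x^{(N)})$, while $H-H_0$ commutes with it. For $A\in\As$ we then have
\[
\Mc_k^\dag(A)=G_k^\dag AG_k,\qquad G_k=e^{-iH_0}L_k\in\As,
\]
so $\Ns^\perp\subseteq\As$.

The joint $+1$ eigenspace of $\sigma_x^{(3)},\dots,\sigma_x^{(N-1)}$ is $\As$-invariant and is a copy of the qubits $1,2,N$. Let $\pi$ be the restriction to it. It sends $\sigma_x^{(N-1)}\sigma_x^{(N)}$ to $\sigma_x^{(N)}$ and keeps the form of the other generators. The algebra $\As$ is spanned by the $32$ ordered products of subsets of its generators, and their images are, up to phases, distinct Pauli strings. Hence $\pi$ is faithful, and $\check\As\simeq\Cb^{4\times4}\oplus\Cb^{4\times4}$ is the algebra obtained in \cite{GT24} for $0<p<1$.

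By \eqref{eq:R} and \eqref{eq:J}, $\tr[\pi(A)\check\Mc_k(Y)]=\tr[\pi(G_k^\dag AG_k)Y]$ for all $A\in\As$ and $Y\in\check\As$. Therefore
\[
\check\Mc_k(Y)=\pi(G_k)\,Y\,\pi(G_k)^\dag.
\]
For every $N\geq4$, the reduced filter consists of three qubits with Hamiltonian $\delta(\sigma_x^{(1)}\sigma_x^{(2)}+\sigma_x^{(N)})$ and the original measurement on the last one.

\section{Conclusions}
The exact reduction of a finite-dimensional conditional evolution follows from the two trace identities \eqref{eq:J} and \eqref{eq:R}. Each of them defines a CPTP map, and together they allow the projector $\Jc\Rc$ to be erased from every output. The argument recovers the reduced model of \cite{GT24}, and works in any faithful representation of any $*$-algebra containing the evolved observables. It does not address whether this model is the smallest among all quantum realizations of the same outputs.

\end{document}
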